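# Mixed-Exponents MPC for Nonholonomic Systems with Underactuated Dynamics: An Exact Test at Regular Setpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stage costs built from privileged coordinates and nonholonomic weights make model predictive control (MPC) without terminal conditions locally stabilizing if the dynamics generating the velocities are fully actuated. We determine for which smooth control-affine dynamic extensions the same costs work. At a regular setpoint, and for cost degree $d\ge1$, long horizons give local exponential stability, measured in the stage cost, if and only if three algebraic conditions hold. These are stabilizability of a linear model, a sign condition on its frequency response, and a rank condition. The sign condition involves only Lie brackets of length two, whatever the degree of nonholonomy. The conditions remain sufficient at singular setpoints. For mechanical systems with one actuator and a controllable linear model, a strict violation of the sign condition rules out every stabilizing controller with small inputs. An articulated vehicle with a single motor illustrates the results.

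**Keywords:** Model Predictive Control, Nonholonomic System, Underactuation, Homogeneous Approximation

## I. Introduction

The velocities of a wheeled vehicle are produced by motors acting through inertia, friction, elastic joints and other internal dynamics. There may be fewer motors than degrees of freedom, or even fewer motors than admissible velocities. A controller then cannot freely execute the maneuvers on which nonholonomic steering relies.

For MPC without terminal conditions, quadratic costs fail already for kinematic models [2]. Mixed-exponents costs resolve this for the differential-drive robot [3]. More generally, homogeneous costs work whenever the plant has a null-controllable homogeneous approximation of degree zero [4]. This has led to designs for driftless systems [5] and for certain systems with drift [6]. The closest work is that of Krendelsberger et al. [1]. They show that the privileged coordinates and weights of the kinematics alone give a stabilizing cost for a configuration-dependent, fully actuated dynamic extension.

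Without full actuation, null controllability of the approximation is the main difficulty. The approximation has drift, so a Lie algebra rank condition no longer suffices: a coordinate of even weight may be movable in one direction only. Known bracket conditions [7], [8], kinematic reductions [9] and the recent classification of brackets in [10] address small-time controllability. They do not decide the present question. Indeed, the approximation in Section IV is null controllable without being small-time locally controllable.

This paper gives an exact answer at regular setpoints (Theorem 1). The main finding is that *if no one-sided obstruction occurs at weight two, then none occurs at any weight, apart from conserved quantities*. The latter are detected by a rank test. That test is redundant if the transfer matrix from inputs to velocities lacks at most one from full row rank (Theorem 2). For single-actuator mechanical systems with a controllable linear model, a strict obstruction at weight two defeats every controller with small inputs (Theorem 3).

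Several tools are borrowed. The area rule for sinusoidal inputs is classical, see [11]. Lemma 1 is a dilation-invariant form of the half-space principle for nilpotent semigroups [12], [13]. The step from null controllability to MPC stability follows [4]. Theorem 3 uses a quadratic storage function [14] and is a long-time relative of the quadratic obstructions in [15]. The new step is the Gaussian averaging argument of Proposition 3, which treats all weights at once.

Section II introduces the systems and the MPC scheme. Section III presents the test and the main theorems, and Section IV applies them to an articulated vehicle. Sections V and VI contain the proofs, and Section VII concludes.

*Notation:* We write $\operatorname{ad}_ab=[a,b]$, and $\mathcal L_Y$ is the Lie derivative along $Y$. Smooth means $C^\infty$. The symbols $c$ and $C$ denote positive constants that may change between occurrences.

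## II. Problem Formulation

### A. Nonholonomic Kinematics

Consider

$$\dot q=\sum_{j=1}^{n_v}g_j(q)v_j=G(q)v,\qquad q\in\mathbb R^{n_q},\quad n_v<n_q. \tag{1}$$

Let $\Delta^k(q)$ be spanned by the brackets of the $g_j$ of length at most $k$, evaluated at $q$.

**Assumption 1.** The $g_j$ are smooth and linearly independent at the setpoint $p$, and $\Delta^r(p)=\mathbb R^{n_q}$ for some $r$, chosen minimal.

The setpoint is *regular* if all $\Delta^k$ have constant dimension near $p$. Let $z$ be any privileged coordinates at $p$, with weights $w_i=\min\{k:\dim\Delta^k(p)\ge i\}$. We use the following standard facts [16], [17].

- In these coordinates, the Taylor expansion of the $i$-th component of $g_j$ contains only monomials of weighted degree at least $w_i-1$. Keeping those of degree $w_i-1$ gives the nilpotent approximation $\dot z=\bar G(z)v$.
- The columns of $\bar G$ generate a graded Lie algebra $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_r$ with $\mathfrak g_{k+1}=[\mathfrak g_1,\mathfrak g_k]$. We identify $\mathfrak g_1$ with $\mathbb R^{n_v}$.
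- Its simply connected group $\mathcal G$ acts transitively on $\mathbb R^{n_q}$ from the right. The solutions of the approximation are $z(t)=z(0)\cdot\gamma(t)$, where
$$\dot\gamma=\gamma v,\qquad\gamma(0)=1. \tag{2}$$
- If $p$ is regular, the action is simply transitive and $\mathfrak g_k\cong\Delta^k(p)/\Delta^{k-1}(p)$, with the bracket induced by the $g_j$.

We put $\mathfrak n=\mathfrak g_2\oplus\dots\oplus\mathfrak g_r$ and $\mathcal N=\exp\mathfrak n$.

### B. General Dynamic Extension

The velocity is generated by

$$\dot\xi=f(q,\xi)+F(q,\xi)u,\qquad v=\nu(q,\xi), \tag{3}$$

where $f,F,\nu$ are smooth, $f(p,0)=0$ and $\nu(p,0)=0$. The dimensions of $\xi$ and of $u\in\mathbb R^{n_u}$ are arbitrary. The state is $x=(q,\xi)$ and the setpoint is $\tilde p=(p,0)$.

Linearizing along $q=p+G(p)y$ gives the *linear model*

$$\dot y=\nu_qG(p)y+\nu_\xi\xi,\qquad\dot\xi=f_qG(p)y+f_\xi\xi+F(\tilde p)u, \tag{4}$$

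with derivatives taken at $\tilde p$. We write it as $\dot\eta=A_0\eta+B_0u$, where $\eta=(y,\xi)$. Its transfer matrix from $u$ to $y$ is $H(s)$. Arguments of $H$ are always taken outside the spectrum of $A_0$.

An important special case, with $\xi=v$, is the mechanical extension

$$M(q)\dot v+h(q,v)=B(q)u,\qquad h(p,0)=0,\quad M(q)\succ0. \tag{5}$$

Here $H(s)=(Ms^2+Ds+K)^{-1}B$, with $D=h_v$, $K=h_qG(p)$ and all matrices evaluated at $\tilde p$. The setting of [1] is $h=0$ with $B$ invertible.

### C. Model Predictive Control

Let $\mathbb U\subset\mathbb R^{n_u}$ be compact and convex, with the origin in its interior. For a stage cost $\ell$, define

$$V_T(x_0)=\inf_u\int_0^T\ell(x(t),u(t))\,\mathrm dt. \tag{6}$$

The infimum is over measurable $\mathbb U$-valued inputs for which the solution of (1), (3) from $x_0$ exists. MPC applies any minimizer on $[0,\delta_t)$ and then solves (6) again.

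## III. Stabilizing Model Predictive Control

### A. Design Procedure

**Step 1: Stage cost.** Choose $d\ge1$ and positive coefficients. Near $\tilde p$, set

$$\ell(x,u)=\ell^\star(x)+\sum_j\bar R_j|u_j|^d,\qquad\ell^\star(x)=\sum_iQ_i|z_i(q)|^{d/w_i}+\sum_iR_i|\xi_i|^d. \tag{7}$$

Extend $\ell^\star$ continuously so that it has a positive lower bound outside each neighborhood of $\tilde p$. For $\xi=v$, this is the cost of [1].

**Step 2: Linear model.** Compute $A_0$, $B_0$ and $H$.

**Step 3: Test.** Check the following conditions.

**(C1)** The pair $(A_0,B_0)$ is stabilizable.

**(C2)** No nonzero linear functional on $\mathfrak g_2$ is nonnegative on all the vectors
$$[\operatorname{Im}\hat y,\operatorname{Re}\hat y],\qquad\hat y=H(\mathrm i\omega)\hat u,\quad\omega>0,\quad\hat u\in\mathbb C^{n_u}.$$

**(C3)** For $3\le k\le r$, the space $\mathfrak g_k$ is spanned by $\mathfrak g_k\cap[\mathfrak n,\mathfrak n]$ and the vectors
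$$\sigma_k(s;y_1,\dots,y_k)=\sum_{\pi}s_{\pi(k)}\operatorname{ad}_{y_{\pi(1)}}\cdots\operatorname{ad}_{y_{\pi(k-1)}}y_{\pi(k)}. \tag{8}$$
Here $\pi$ runs over the permutations of $\{1,\dots,k\}$, the $s_l$ are real with $s_1+\dots+s_k=0$, and $y_l\in\operatorname{im}H(s_l)$.

Condition (C2) is a sign test for rational matrix functions of one frequency. After clearing denominators, (C3) is a rank test on finitely many polynomial coefficients.

### B. Stability of MPC

The stability property of interest is

$$\ell^\star(x(t))+\int_t^\infty\|u(\tau)\|^d\,\mathrm d\tau\le Ce^{-ct}\,\ell^\star(x(0)),\qquad t\ge0, \tag{9}$$

with constants independent of the initial state near $\tilde p$. For a closed loop, it implies local asymptotic stability.

**Theorem 1.** *Consider (1), (3) with the cost (7). Let Assumption 1 hold and let $p$ be regular. Then the following are equivalent.*

*(a) Conditions (C1)–(C3) hold.*

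*(b) There is $\beta>0$ with $V_T\le\beta\ell^\star$ on a fixed neighborhood of $\tilde p$ for all $T>0$.*

*(c) For each $\delta_t>0$ and all sufficiently large $T$, the MPC closed loop is well defined near $\tilde p$ and satisfies (9).*

*(d) Every initial state near $\tilde p$ admits some $\mathbb U$-valued input satisfying (9).*

*If $p$ is not regular, then (b)–(d) remain equivalent and are implied by (a).*

The proof uses the *composed approximation*, which consists of $\dot z=\bar G(z)\dot y$ and (4). Its state is $(z,\xi)$, since $y$ is identified with the weight-one block of $z$ through a constant invertible matrix. We call it *null controllable* if every state can be steered arbitrarily close to the origin by bounded inputs.

**Proposition 1.** *Under Assumption 1, conditions (C1)–(C3) imply that the composed approximation is null controllable. The converse holds if $p$ is regular.*

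*Proof.* See Section V-D.

**Proposition 2.** *Under Assumption 1, each of (b), (c) and (d) is equivalent to null controllability of the composed approximation.*

*Proof.* See the Appendix.

*Proof of Theorem 1.* Combine Propositions 1 and 2. ∎

For many vehicles the test is shorter. Let $\operatorname{rank}H$ denote the rank over the rational functions.

**Theorem 2.** *Let Assumption 1 hold. If $\operatorname{rank}H=n_v$, then (C2) and (C3) hold. If $\operatorname{rank}H=n_v-1$, then (C2) implies (C3).*

*Proof.* See Section V-E.

For $d\ge1$, the first case recovers [1, Theorem 2] without regularity or analyticity. It also covers every extension with a stabilizable linear model and $\operatorname{rank}H=n_v$, including those with unstable zeros.

**Remark 1.** Condition (C3) cannot be dropped in general. Let $y=(a,b)\in\mathbb R^3\times\mathbb R^3$ and
$$\theta=b_2b_3\,\mathrm da_1+b_1b_3\,\mathrm da_2-2b_1b_2\,\mathrm da_3.$$
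The kinematics $\dot y=v$, $\dot\zeta_i=(\partial_{b_i}\theta)(v)$ for $i=1,2,3$, and $\dot\zeta_4=\theta(v)$ is regular, with $\dim\Delta^k=6,9,10$. Take the extension $v=(b,\xi)$, $\dot\xi=u$. Its linear model is controllable. Moreover, $(\dot\zeta_1,\dot\zeta_2,\dot\zeta_3)=(-b_2b_3,-b_1b_3,2b_1b_2)$. Every nonzero combination of these forms is indefinite, so (C2) holds. However, $\dot\zeta_4=0$.

### C. Mechanical Systems with One Actuator

A failure of (C2) could be a shortcoming of the cost (7) only. For one actuator, a strict failure is a property of the plant. For (5) with $n_u=1$, put
$$N(s)=\operatorname{adj}(Ms^2+Ds+K)B.$$
For a covector $\lambda$ annihilating $\Delta^1(p)$, put
$$\Omega_\lambda=\big(\lambda[g_i,g_j](p)\big)_{i,j},\qquad\Pi_\lambda(\omega)=\omega\operatorname{Im}N(\mathrm i\omega)^\top\Omega_\lambda\operatorname{Re}N(\mathrm i\omega).$$
The polynomial $\Pi_\lambda$ is even, vanishes at zero, and has degree at most $4n_v-4$.

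**Theorem 3.** *Consider (1), (5) under Assumption 1, with $n_u=1$ and $(A_0,B_0)$ controllable. Suppose that, for some such $\lambda$,*
$$\Pi_\lambda(\omega)\ge c\,(\omega^2+\omega^{4n_v-4})\qquad\text{for all }\omega\in\mathbb R. \tag{10}$$
*Then there are $\varepsilon>0$ and states arbitrarily close to $\tilde p$ from which no trajectory with $\|x(t)-\tilde p\|\le\varepsilon$ and $|u(t)|\le\varepsilon$ converges to $\tilde p$. Hence no controller with inputs bounded by $\varepsilon$ makes $\tilde p$ asymptotically stable.*

*Proof.* See Section VI.

For $n_v=2$, which includes cars with any number of trailers, the test reduces to one sign. Write $M^\sharp=\operatorname{adj}M$, and likewise for $D$ and $K$. Set
$$\vartheta_0=\det(K^\sharp B,\ D^\sharp B),\qquad\vartheta_\infty=\det(M^\sharp B,\ D^\sharp B).$$

**Corollary 1.** *Consider (1), (5) under Assumption 1, with $n_v=2$ and $n_u=1$.*

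*(i) If $\vartheta_0\vartheta_\infty>0$, then statement (c) of Theorem 1 holds.*

*(ii) If $p$ is regular and $\vartheta_0\vartheta_\infty\le0$, then (c) fails.*

*(iii) If $p$ is regular, $(A_0,B_0)$ is controllable and $\vartheta_0\vartheta_\infty<0$, then the conclusion of Theorem 3 holds.*

*Proof.* Here $\dim\mathfrak g_2=1$ and $N(s)=(s^2M^\sharp+sD^\sharp+K^\sharp)B$. Therefore
$$\det\big(\operatorname{Re}N(\mathrm i\omega),\ \operatorname{Im}N(\mathrm i\omega)\big)=\omega(\vartheta_0-\omega^2\vartheta_\infty). \tag{11}$$
Replacing $N$ by $H$ multiplies this by a positive number. So (C2) is equivalent to $\vartheta_0\vartheta_\infty>0$, which gives (ii).

In case (i), Theorem 2 gives (C3). If $s$ were an uncontrollable eigenvalue, some nonzero row vector would annihilate both $Ms^2+Ds+K$ and $B$, forcing $N(s)=0$. Then $0=\det(N(s),D^\sharp B)=s^2\vartheta_\infty+\vartheta_0$, so $s=\mathrm i\omega$ with $\omega\ne0$ real. But $\operatorname{Im}N(\mathrm i\omega)=\omega D^\sharp B\ne0$. Thus (C1) holds.

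In case (iii), regularity gives $[g_1,g_2](p)\notin\Delta^1(p)$. By (11), a suitable $\lambda$ satisfies (10). ∎

## IV. Design Procedure: Example

The articulated vehicle of [1] has the kinematics
$$\dot q_1=v_1\cos q_3,\quad\dot q_2=v_1\sin q_3,\quad\dot q_3=\frac{v_1\sin q_4+v_2}{1+\cos q_4},\quad\dot q_4=v_2.$$
The origin is regular, with weights $(1,1,2,3)$, and $M(0)=\operatorname{diag}(m_1,m_2)$. In [1], one motor drives the vehicle and another bends the joint.

We replace the second motor by a spring of stiffness $\kappa>0$ and let the first act on one off-center front wheel. With viscous losses $c_1,c_2>0$, we take
$$D=\operatorname{diag}(c_1,c_2),\qquad K=\operatorname{diag}(0,\kappa),\qquad B=(1,\ b)^\top,$$
where $b\ne0$ is proportional to the offset of the wheel. Coriolis forces and other higher-order terms may be arbitrary. The cost is that of [1], with one input:
$$\ell=Q_1|q_1|^d+Q_2|q_4|^d+Q_3|q_4-2q_3|^{d/2}+Q_4|2(q_2-q_3)+q_4|^{d/3}+R_1|v_1|^d+R_2|v_2|^d+\bar R|u|^d.$$

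We find $\vartheta_0=b\kappa c_1$ and $\vartheta_\infty=b(c_1m_2-c_2m_1)$. By Corollary 1, MPC with a long horizon stabilizes all six states in the sense of (9) if and only if

$$c_1/m_1>c_2/m_2. \tag{12}$$

Suppose instead that the reverse strict inequality holds and that $-c_1/m_1$ is not a root of $m_2s^2+c_2s+\kappa$. Then the linear model is controllable, and no controller with small inputs stabilizes the vehicle.

Under (12), oscillations below and above $\omega_*=(\vartheta_0/\vartheta_\infty)^{1/2}$ turn the vehicle in opposite directions. Using both directions takes time. On a trajectory of (4) from $\eta=0$ to $\eta=0$, write $y=N(\mathrm d/\mathrm dt)\psi$. By (11) and Parseval's identity, the area enclosed by $y$ is proportional to $\int(\omega_*^2\dot\psi^2-\ddot\psi^2)\,\mathrm dt$. Wirtinger's inequality fixes its sign for durations below $\pi/\omega_*$. Hence the composed approximation is not small-time locally controllable.

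## V. Dynamic Extension: Null Controllability of the Approximation

### A. Loops and Characters

A *loop* is a trajectory of (4) on an interval $[0,\tau]$, with bounded input and $\eta(0)=\eta(\tau)=0$. Its *holonomy* is the endpoint $\gamma(\tau)\in\mathcal N$ of (2) with $v=\dot y$. Let $\Gamma$ be the set of all holonomies. Loops can be concatenated and multiplied by scalars. Thus $\Gamma$ is a semigroup containing $1$, invariant under the dilations that multiply $\mathfrak g_k$ by $\alpha^k$.

A *character of degree $k\ge2$* is a linear functional $\lambda$ on $\mathfrak g_k$ that vanishes on $\mathfrak g_k\cap[\mathfrak n,\mathfrak n]$. We extend it by zero to the other layers. By the Campbell–Hausdorff formula, $\lambda(\gamma):=\lambda(\log\gamma)$ is a homomorphism from $\mathcal N$ to $\mathbb R$.

**Lemma 1.** *If no nonzero character is nonnegative on $\Gamma$, then $\Gamma=\mathcal N$.*

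*Proof.* We show by induction that $\Gamma$ projects onto $\mathcal N_k=\mathcal N/\exp(\mathfrak g_{k+1}\oplus\dots\oplus\mathfrak g_r)$. This is trivial for $k=1$. For the step, work in $\mathcal N_k$, where $\mathfrak g_k$ is central.

The set $\mathcal Z=\{Z\in\mathfrak g_k:e^Z\in\Gamma\}$ is a convex cone, and it suffices to show $\mathcal Z=\mathfrak g_k$. Otherwise, some nonzero functional $\lambda$ on $\mathfrak g_k$ is nonnegative on $\mathcal Z$.

Let $X\in\mathfrak g_i$ with $2\le i<k$. By induction, $e^{X+Z}\in\Gamma$ for some $Z\in\mathfrak g_k$. Dilating by $j^{-1/i}$ and taking the $j$-th power gives
$$\exp\big(X+j^{1-k/i}Z\big)\in\Gamma.$$
Let $\mathcal N'$ be the subgroup generated by all these $e^X$. It follows that for each $g\in\mathcal N'$ there are $Z_j\to0$ in $\mathfrak g_k$ with $ge^{Z_j}\in\Gamma$.

For $X\in\mathfrak g_i$ and $Y\in\mathfrak g_{k-i}$ with $2\le i\le k-2$, the elements $e^{\pm[X,Y]}$ are group commutators in $\mathcal N'$. So $\pm[X,Y]$ lie in the closure of $\mathcal Z$, and $\lambda[X,Y]=0$. Hence $\lambda$ is a character, and it vanishes on $\mathcal N'$.

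Since $\mathcal N'$ projects onto $\mathcal N_{k-1}$, each $\gamma\in\Gamma$ admits $g\in\mathcal N'$ with $\gamma g\in\exp\mathfrak g_k$. Then $0\le\lambda(\gamma ge^{Z_j})\to\lambda(\gamma)$. Thus $\lambda\ge0$ on $\Gamma$, a contradiction. ∎

To a character of degree $k$ we associate the one-form $\theta_\lambda(y)(a)=\lambda(\operatorname{ad}_y^{k-1}a)$ on $\mathfrak g_1$.

**Lemma 2.** *For a loop with holonomy $\gamma$, and for $y,a,b\in\mathfrak g_1$,*

$$\lambda(\gamma)=\frac{k-1}{k!}\oint\theta_\lambda, \tag{13}$$

$$\mathrm d\theta_\lambda(y)(a,b)=k\,\lambda\big(\operatorname{ad}_y^{k-2}[a,b]\big). \tag{14}$$

*Proof.* Write $\gamma(t)=n(t)e^{y(t)}$ with $n(t)\in\mathcal N$. The formula for the derivative of the exponential map gives
$$n^{-1}\dot n=e^{\operatorname{ad}_y}\dot y-\sum_{j\ge0}\frac{\operatorname{ad}_y^j\dot y}{(j+1)!}=\sum_{j\ge1}\frac{j}{(j+1)!}\operatorname{ad}_y^j\dot y.$$
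Applying $\lambda$ and integrating proves (13).

The operators $\operatorname{ad}_a$, $a\in\mathfrak g_1$, commute on $\mathfrak n/[\mathfrak n,\mathfrak n]$. So the derivative of $\theta_\lambda(y)(b)$ in the direction $a$ is
$$\lambda\big(\operatorname{ad}_y^{k-2}[a,b]\big)+(k-2)\,\lambda\big(\operatorname{ad}_y^{k-3}[a,[y,b]]\big),$$
where the second term is absent for $k=2$. Antisymmetrize and use $[a,[y,b]]-[b,[y,a]]=[y,[a,b]]$ to obtain (14). ∎

### B. Harmonic Motions

A *harmonic motion* is a finite sum
$$\eta(t)=\operatorname{Re}\sum_l(\mathrm i\omega_lI-A_0)^{-1}B_0\hat u_l\,e^{\mathrm i\omega_lt},\qquad\omega_l\in\mathbb R.$$
It is a bounded trajectory of (4) in the controllable subspace. For a single harmonic $y=\operatorname{Re}(\hat ye^{\mathrm i\omega t})$,

$$[y,\dot y]\equiv\omega\,[\operatorname{Im}\hat y,\operatorname{Re}\hat y]. \tag{15}$$

For any real trigonometric polynomial $y=\sum_l\hat y_le^{\mathrm i\omega_lt}$, let $m_\lambda(y)$ be the time average of $\theta_\lambda(y)(\dot y)$. Expanding gives

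$$m_\lambda(y)=\frac1{k!}\sum_{\omega_{l_1}+\dots+\omega_{l_k}=0}\lambda\,\sigma_k(\mathrm i\omega_{l_1},\dots,\mathrm i\omega_{l_k};\hat y_{l_1},\dots,\hat y_{l_k}), \tag{16}$$

where the sum is over ordered tuples of indices. We call $\lambda$ *null* if $m_\lambda$ vanishes on all harmonic motions.

**Lemma 3.** *Let $\lambda$ be a character of degree $k$.*

*(i) It is nonnegative on $\Gamma$ if and only if $m_\lambda\ge0$ on all harmonic motions.*

*(ii) It is null if and only if it annihilates all the vectors (8).*

*Proof.* (i) A segment of length $\tau$ of a harmonic motion can be closed to a loop by two arcs of unit duration that are bounded independently of $\tau$. If $\lambda\ge0$ on $\Gamma$, divide (13) by $\tau$ and let $\tau\to\infty$ to get $m_\lambda\ge0$.

Conversely, let $\eta$ be a loop. Append two copies of $-\eta/2$. The new loop has mean zero, and $\oint\theta_\lambda$ has been multiplied by $1+2(-1/2)^k>0$. Append a pause so that, for the total duration $\tau$, no $2\pi\mathrm ij/\tau$ with $j\in\mathbb Z\setminus\{0\}$ is an eigenvalue of $A_0$. The Fejér means of the periodic extension are then harmonic motions, and they converge uniformly. Since $y$ and $\dot y$ are linear functions of $\eta$, the inequality $m_\lambda\ge0$ passes to the limit. Now use (13).

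(ii) Consider the identity
$$\lambda\,\sigma_k\big(s;H(s_1)u_1,\dots,H(s_k)u_k\big)=0\qquad\text{for }s_1+\dots+s_k=0.$$
It is rational in $s$ and multilinear in the $u_l$. So it holds for real arguments if and only if it holds for imaginary $s$ and complex $u_l$. In that case $\lambda$ is null by (16).

Conversely, let $\omega_1+\dots+\omega_k=0$ and $\hat y_l\in\operatorname{im}H(\mathrm i\omega_l)$. The average $m_\lambda\big(2\operatorname{Re}\sum_l\alpha_l\hat y_le^{\mathrm i\omega_lt}\big)$ is a polynomial in $\alpha$ and $\bar\alpha$. Its coefficient of $\alpha_1\cdots\alpha_k$ is $\lambda\sigma_k(\mathrm i\omega;\hat y_1,\dots,\hat y_k)$, which must vanish if $\lambda$ is null. ∎

Thus (C3) says that no nonzero character of degree at least three is null. By (15), condition (C2) implies the same for degree two.

### C. Absence of Higher One-Sided Obstructions

**Proposition 3.** *Under (C2), every character that is nonnegative on $\Gamma$ is null.*

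*Proof.* Let $\lambda$ be such a character, of degree $k$. Fix a harmonic motion whose $y$-component is the sum of $y^{(l)}=\operatorname{Re}(\hat y_le^{\mathrm i\omega_lt})$, $l=1,\dots,L$.

By (C2), the vectors (15) generate $\mathfrak g_2$ as a convex cone. We can therefore choose further harmonics $y^{(L+1)},\dots,y^{(L')}$ of (4) such that

$$\sum_{l=1}^{L'}[y^{(l)},\dot y^{(l)}]=0. \tag{17}$$

For $\alpha\in\mathbb C^{L'}$, put $y_\alpha=\operatorname{Re}\sum_l\alpha_l\hat y_le^{\mathrm i\omega_lt}$. The function $\alpha\mapsto m_\lambda(y_\alpha)$ is a real polynomial, and it is nonnegative by Lemma 3(i).

Let the $\alpha_l$ be independent, rotation-invariant complex Gaussian variables with $\mathbb E|\alpha_l|^2=1$. Then $(y,\dot y)=(y_\alpha(t),\dot y_\alpha(t))$ is a centered Gaussian vector whose law does not depend on $t$. Since $\mathbb E[y_iy_j]$ is constant, the matrix $\Sigma_{ij}=\mathbb E[y_i\dot y_j]$ is skew-symmetric. With $e_i$ the standard basis of $\mathfrak g_1$, independence and (17) give
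$$\sum_{i,j}\Sigma_{ij}[e_i,e_j]=\sum_{l=1}^{L'}[y^{(l)},\dot y^{(l)}]=0.$$

Write $\theta_\lambda=\sum_j\theta_j(y)\,\mathrm dy_j$. Gaussian integration by parts, which also holds for degenerate covariances, and (14) yield
$$\begin{aligned}\mathbb E\,m_\lambda(y_\alpha)&=\sum_j\mathbb E\big[\theta_j(y)\dot y_j\big]=\sum_{i,j}\Sigma_{ij}\,\mathbb E\,\partial_i\theta_j(y)\\&=\frac12\sum_{i,j}\Sigma_{ij}\,\mathbb E\,\mathrm d\theta_\lambda(y)(e_i,e_j)=\frac k2\,\mathbb E\,\lambda\Big(\operatorname{ad}_y^{k-2}\sum_{i,j}\Sigma_{ij}[e_i,e_j]\Big)=0.\end{aligned}$$

The law of $\alpha$ has full support, so the nonnegative polynomial $m_\lambda(y_\alpha)$ vanishes identically. Taking $\alpha_l=1$ for $l\le L$ and $\alpha_l=0$ otherwise gives the claim. ∎

### D. Proof of Proposition 1

*Sufficiency.* By (C2) and (C3), no nonzero character is null. By Proposition 3, none is nonnegative on $\Gamma$. Lemma 1 gives $\Gamma=\mathcal N$.

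From any initial state, apply a linear feedback that stabilizes (4). Then $\eta$ and $v$ decay exponentially, so the solution of (2) converges in $\mathcal G$. The state therefore tends to some $(z_\infty,0)$, where the weight-one block of $z_\infty$ vanishes. By transitivity, $z_\infty=0\cdot\gamma$ with $\gamma\in\mathcal N$. The input of a loop with holonomy $\gamma^{-1}$ steers $(z_\infty,0)$ to the origin. By continuity, switching to this input sufficiently late brings the actual state arbitrarily close to the origin.

*Necessity.* Let $p$ be regular and the approximation null controllable. An uncontrollable mode of (4) with nonnegative real part cannot decrease in modulus, so (C1) holds.

Given $\gamma\in\mathcal N$, start at $(0\cdot\gamma^{-1},0)$, where $\eta=0$, and steer close to the origin. The action is simply transitive, so the endpoint of (2) is close to $\gamma$. The final $\eta$ is small and lies in the controllable subspace. A small input of unit duration therefore completes a loop with holonomy close to $\gamma$. Hence $\Gamma$ is dense in $\mathcal N$, and no nonzero character is nonnegative on it.

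If (C3) failed, there would be a nonzero null character. If (C2) failed, some nonzero character of degree two would satisfy $m_\lambda\ge0$ on single harmonics. It would then do so on all harmonic motions, because cross terms between distinct nonnegative frequencies average to zero. In both cases, Lemma 3(i) gives a contradiction. ∎

### E. Proof of Theorem 2

If $\operatorname{rank}H=n_v$, then $\hat y$ in (C2) is arbitrary at almost every frequency. The brackets $[a,b]$ span $\mathfrak g_2$ and occur with both signs, so (C2) holds. It remains to derive (C3) from (C2) when $\operatorname{rank}H\ge n_v-1$.

Suppose that a nonzero null character exists, and choose one, $\lambda$, of least degree $k$. By (C2), $k\ge3$.

By the Smith–McMillan form, there is a real polynomial matrix $P(s)$ that has the same column space as $H$ over the rational functions and has full column rank at $s=0$. The identity in the proof of Lemma 3(ii) holds with $P$ in place of $H$, and it is then polynomial in $s$. By (16), $m_\lambda(P(\mathrm d/\mathrm dt)\psi)=0$ for every trigonometric polynomial $\psi$. This class contains the $y$-components of all harmonic motions. It is invariant under translations by $E=\operatorname{im}P(0)$, and $\dim E\ge n_v-1$.

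Let $e\in E$. Differentiating along the translation shows that the form $\partial_e\theta_\lambda$ has zero average on this class. The functional $\lambda_e=\lambda\circ\operatorname{ad}_e$ is a character of degree $k-1$, and (14) gives
$$\mathrm d(\partial_e\theta_\lambda)=\frac{k(k-2)}{k-1}\,\mathrm d\theta_{\lambda_e}.$$
Exact forms have zero average on bounded trajectories. So $\lambda_e$ is null, and $\lambda_e=0$ by minimality.

Since $\lambda\ne0$ and $\mathfrak g_k=[\mathfrak g_1,\mathfrak g_{k-1}]$, we have $E\ne\mathfrak g_1$. Thus $E$ is the kernel of a linear coordinate $y_0$. Choose $e_0$ with $y_0(e_0)=1$ and set $\lambda'=\lambda\circ\operatorname{ad}_{e_0}^{k-2}$. The commutativity used in Lemma 2 gives
$$\lambda\big(\operatorname{ad}_{a_1}\cdots\operatorname{ad}_{a_{k-2}}[a,b]\big)=y_0(a_1)\cdots y_0(a_{k-2})\,\lambda'[a,b].$$
Hence $\lambda'\ne0$ and $\mathrm d\theta_\lambda=k\,y_0^{k-2}\Omega$, where $\Omega(a,b)=\lambda'[a,b]$. This form is closed, so $\mathrm dy_0\wedge\Omega=0$. Therefore $\Omega=\mathrm dy_0\wedge\mathrm dy_*$ for some linear coordinate $y_*$.

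It follows that $y_0^{k-1}\dot y_*$ has zero average on every harmonic motion. By (C2) applied to $\lambda'$, the product $y_0\dot y_*$ has nonzero average on some harmonic with data $(\omega,\hat u)$.

Write $\hat u=u_0+\mathrm i\omega u_1$ with real $u_0,u_1$. Let $H_0(s)$ and $H_*(s)$ be the $y_0$- and $y_*$-components of $H(s)(u_0+su_1)$. Then $\varphi(s)=sH_*(s)/H_0(s)$ is a real rational function with $\operatorname{Re}\varphi(\mathrm i\omega)\ne0$. Extracting the coefficient of $\alpha_1\cdots\alpha_k$ from the average of $y_0^{k-1}\dot y_*$, as in Lemma 3, gives
$$\varphi(s_1)+\dots+\varphi(s_k)=0\qquad\text{for }s_1+\dots+s_k=0.$$
Differentiation yields $\varphi'(s_1)=\varphi'(s_2)$. As $k\ge3$, the variables $s_1$ and $s_2$ are independent. So $\varphi$ is affine, and the identity forces its constant term to vanish. Then $\operatorname{Re}\varphi(\mathrm i\omega)=0$, a contradiction. ∎

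## VI. Single Actuator: An Obstruction for the Plant

We prove Theorem 3 by constructing a smooth function $W$ that is nondecreasing along all trajectories with small state and input. It will satisfy $W(\tilde p)=0$ and $\mathrm dW(\tilde p)=(\lambda,0)\ne0$. The states with $W>0$ then have the asserted property.

**Step 1: Coordinates.** A $q$-dependent linear change of the velocities preserves the hypotheses and brings (5) to the form $\dot v=e_1u+\Phi(q,v)$. Write $v=(v_1,v')$, and let $\mu(q)$ consist of the last $n_v-1$ components of $\Phi(q,0)$. The Hautus test at $s=0$ shows that $\mathrm d\mu(p)G(p)$ has rank $n_v-1$. Hence $\mathcal E=\{\mu=0\}$ is a submanifold near $p$, and $\Delta^1\cap\ker\mathrm d\mu$ is a smooth line field.

Choose a frame $E_1,\dots,E_{n_v}$ of $\Delta^1$ with $E_1$ spanning this line field. Choose a hypersurface $\mathcal S$ of $\mathcal E$ through $p$ transversal to $E_1$. Define $\zeta$ near $p$ by
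$$\zeta\big(e^{t_{n_v}E_{n_v}}\circ\dots\circ e^{t_1E_1}(q_0)\big)=\lambda(q_0-p),\qquad q_0\in\mathcal S.$$
On $\mathcal E=\{t_2=\dots=t_{n_v}=0\}$ we have $E_j=\partial_{t_j}$. Thus $\mathrm d\zeta\,G=0$ on $\mathcal E$, and $\mathrm d\zeta(p)=\lambda$. Consequently,

$$\dot\zeta=\mu(q)^\top Z(q)\,v \tag{18}$$

for a smooth matrix $Z$. Put $\chi=(v',\mu(q))$, and let $\mathcal Q(\chi,v_1)=\mu^\top Z(p)v$. This quadratic form has no $v_1^2$ term.

**Step 2: Storage function for the linear model.** Let $n=2n_v$. In controller canonical form, (4) has the state $(\psi,\dot\psi,\dots,\psi^{(n-1)})$, with $y=N(\mathrm d/\mathrm dt)\psi$.

In this model, $\chi=(v',\mathrm d\mu(p)G(p)y)$ has $n-2$ independent components. They vanish for constant $\psi$, and their derivatives do not contain $u$. So $\chi$ is an invertible linear function of $(\dot\psi,\dots,\psi^{(n-2)})$. It satisfies $\dot\chi=\tilde A\chi+\tilde Bv_1$ with $\tilde B\ne0$.

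Repeated use of the product rule writes $\mathcal Q$ as the derivative of a quadratic form in $\chi$ plus a sum $\sum_{j=1}^{n-2}b_j(\psi^{(j)})^2$. On the other hand, $\mathcal Q=\sum_{i,j}y_i\dot y_j\,\mathcal L_{g_i}\mathcal L_{g_j}\zeta(p)$, and this coefficient matrix has skew-symmetric part $\Omega_\lambda/2$. Averaging over $\psi=\cos\omega t$ gives $\sum_jb_j\omega^{2j}=\Pi_\lambda(\omega)$.

By (10) and spectral factorization, for a small $c>0$,
$$\Pi_\lambda(\omega)=c\sum_{j=1}^{n-2}\omega^{2j}+|\varrho(\mathrm i\omega)|^2,$$
where $\varrho$ is a real polynomial with $\deg\varrho\le n-2$ and $\varrho(0)=0$. Apply the same reduction to $(\varrho(\mathrm d/\mathrm dt)\psi)^2$. We obtain quadratic forms $S$ and $\mathcal Q_+$, the latter positive definite, with

$$\mathcal Q(\chi,v_1)-\mathrm dS(\chi)(\tilde A\chi+\tilde Bv_1)=\mathcal Q_+(\chi). \tag{19}$$

**Step 3: Nonlinear terms.** With $X=(q-p,v')$, the plant satisfies
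$$\dot X=Y_0(X)+Y_1(X)v_1+O(v_1^2),$$
where the remainder affects only $v'$. Here $Y_0=O(\|\chi\|)$, and
$$\mathcal L_{Y_0}\chi=\tilde A\chi+O(\|X\|\|\chi\|),\qquad\mathcal L_{Y_1}\chi=\tilde B+O(\|X\|).$$
For $W_0=\zeta-S(\chi)$, equations (18) and (19) give
$$\mathcal L_{Y_0}W_0=\mathcal Q_+(\chi)+O(\|X\|\|\chi\|^2),\qquad\mathcal L_{Y_1}W_0=O(\|X\|\|\chi\|),\qquad\partial_{v'}W_0=O(\|\chi\|).$$

Choose a linear function $a$ of $\chi$ with $a(\tilde B)=1$. Then $Y_1$ is transversal to $\{a=0\}$. Let $W_1$ be the smooth local solution of $\mathcal L_{Y_1}W_1=\mathcal L_{Y_1}W_0$ that vanishes on $\{a=0\}$.

The flow of $Y_1$ reaches $\{a=0\}$ in time $O(\|\chi\|)$, so $W_1=O(\|X\|\|\chi\|^2)$. By Taylor's formula, $W_1$ is a quadratic form in $\chi$ with smooth coefficients that vanish at $X=0$. Hence $\mathrm dW_1=O(\|X\|\|\chi\|)$. Near $\tilde p$, Young's inequality therefore gives constants $C_0,C_1>0$ with
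$$\frac{\mathrm d}{\mathrm dt}(W_0-W_1)\ge c\|\chi\|^2-C\|\chi\|v_1^2\ge C_0\|\chi\|^2-C_1v_1^4.$$

If $\|x-\tilde p\|\le\varepsilon$ and $|u|\le\varepsilon$, then $\dot v_1=O(\varepsilon)$ and $\dot a=(1+O(\varepsilon))v_1+O(\|\chi\|)$. For small $\varepsilon$,
$$\frac{\mathrm d}{\mathrm dt}(av_1^3)\ge\tfrac12v_1^4-C\varepsilon\|\chi\|v_1^2.$$
Set $W=W_0-W_1+4C_1av_1^3$. Then
$$\dot W\ge C_0\|\chi\|^2+C_1v_1^4-4C_1C\varepsilon\|\chi\|v_1^2\ge0$$
for small $\varepsilon$. Finally, $W(\tilde p)=0$ and $\mathrm dW(\tilde p)=(\lambda,0)$. ∎

## VII. Conclusions

At a regular setpoint, conditions (C1)–(C3) characterize the smooth control-affine dynamic extensions for which the mixed-exponents cost with $d\ge1$ gives the exponential estimate (9). The only sign condition concerns brackets of length two. For mechanical systems with two admissible velocities and one motor, a product of two determinants decides the question for every degree of nonholonomy.

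The results are local, and the required horizon is not computed. At singular setpoints, only sufficiency is proved. If the test fails outside the situation of Theorem 3, a different cost or slower convergence may still be possible.

## Appendix: Proof of Proposition 2

Use the coordinates $x=(z,\xi)$. Let $\Lambda_\alpha$ multiply $z_i$ by $\alpha^{w_i}$ and $\xi$ by $\alpha$. Let $\rho$ be the $d$-th root of the expression for $\ell^\star$ in (7), so that $\rho(\Lambda_\alpha x)=\alpha\rho(x)$.

If $(x,u)$ is a trajectory of the plant, then $(\Lambda_\alpha^{-1}x,u/\alpha)$ solves a control-affine system. By Taylor's formula, its vector fields converge in $C^1$ on compact sets to those of the composed approximation as $\alpha\to0$. The approximation is a linear system followed by successive integrations of polynomials. Its solutions on a bounded interval are thus bounded in terms of $\|u\|_{L^1}$ and the state at any one instant. Gronwall's inequality gives the following fact.

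**(∗)** On an interval of fixed length, the rescaled solutions exist for small $\alpha$ and converge to those of the approximation. This is uniform over $L^1$-bounded inputs and bounded states prescribed at any one instant.

*Null controllability implies (d).* By compactness, there are finitely many bounded inputs of finite duration such that each point of $\{\rho=1\}$ is steered into $\{\rho<1/3\}$ by one of them. Let $\alpha=\rho(x_0)$ be small. By (∗), one of these inputs, multiplied by $\alpha$, takes values in $\mathbb U$ and steers the plant from $x_0$ into $\{\rho\le\alpha/2\}$. On the way, $\rho\le C\alpha$. Iteration gives (9).

*(d) implies (b).* Integrate (9).

*(b) implies null controllability.* Let $\rho(x_0)=1$, $\varepsilon>0$ and $T=2\beta\varepsilon^{-d}$. For small $\alpha$, choose an input $u_\alpha$ from $\Lambda_\alpha x_0$ with cost at most $2\beta\alpha^d$. Its trajectory meets $\{\rho\le\varepsilon\alpha\}$. Since $d\ge1$, the inputs $u_\alpha/\alpha$ are bounded in $L^1(0,T)$. By (∗), for small $\alpha$ they steer the approximation from $x_0$ into $\{\rho\le2\varepsilon\}$. Homogeneity covers all other initial states.

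*(b) implies (c).* Consider a trajectory with small cost $J$ on an interval of length $\delta_t$. At some instant, $\ell^\star\le J/\delta_t$. Applying (∗) with $\alpha=J^{1/d}$ gives

$$\max_t\ell^\star(x(t))\le C_\delta J, \tag{20}$$

where $C_\delta$ does not depend on $T$. By (b) and (20), minimizing sequences for (6) from states near $\tilde p$ remain in a compact set. The dynamics are affine in $u$, and both $\mathbb U$ and the input cost are convex. Weak compactness and lower semicontinuity therefore give a minimizer.

Let $J$ be its cost on $[0,\delta_t]$. Then $V_T(x_0)\le\beta\ell^\star(x_0)\le\beta C_\delta J$. At some $t\in[\delta_t,T]$, we have $\ell^\star(x(t))\le V_T(x_0)/(T-\delta_t)$. Follow the minimizer from $\delta_t$ to $t$ and then use (b). This gives
$$V_T(x(\delta_t))\le\Big(1-\frac1{\beta C_\delta}+\frac{\beta}{T-\delta_t}\Big)V_T(x_0).$$
For $T>\delta_t+\beta^2C_\delta$, the factor is less than one. By (b) and (20), small sublevel sets of $V_T$ are small neighborhoods of $\tilde p$. They are invariant at the sampling instants, and $V_T$ decays geometrically in them. The cost on each sampling interval is at most the value of $V_T$ at its start, so (20) yields (9).

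Finally, (c) implies (d). ∎

## References

[1] E. F. P. Krendelsberger, J. Krauspenhaar, L. Bold, M. Rosenfelder, P. Eberhard, H. Ebel, and K. Worthmann, "Model predictive control: Systematic design tailored to nonholonomic systems," arXiv:2610.29728, 2026.

[2] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, vol. 82, 2017.

[3] K. Worthmann, M. W. Mehrez, M. Zanon, G. K. I. Mann, R. G. Gosine, and M. Diehl, "Model predictive control of nonholonomic mobile robots without stabilizing constraints and costs," *IEEE Trans. Control Syst. Technol.*, vol. 24, 2016.

[4] J.-M. Coron, L. Grüne, and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," *SIAM J. Control Optim.*, vol. 58, 2020.

[5] M. Rosenfelder, H. Ebel, J. Krauspenhaar, and P. Eberhard, "Model predictive control of non-holonomic vehicles: Beyond differential-drive," arXiv:2205.11400, 2022.

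[6] H. Ebel, M. Rosenfelder, and P. Eberhard, "A note on the predictive control of non-holonomic systems and underactuated vehicles in the presence of drift," *Proc. Appl. Math. Mech.*, vol. 23, 2023.

[7] H. J. Sussmann, "A general theorem on local controllability," *SIAM J. Control Optim.*, vol. 25, 1987.

[8] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[9] F. Bullo, A. D. Lewis, and K. M. Lynch, "Controllable kinematic reductions for mechanical systems: Concepts, computational tools, and examples," in *Proc. MTNS*, 2002.

[10] K. Beauchard and F. Marbach, "Factor-parity Hall sets and controllability: A classification of good and bad brackets," arXiv:2609.04056, 2026.

[11] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: Steering using sinusoids," *IEEE Trans. Autom. Control*, vol. 38, 1993.

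[12] J. D. Lawson, "Maximal subsemigroups of Lie groups that are total," *Proc. Edinburgh Math. Soc.*, vol. 30, 1987.

[13] H. Abels and E. B. Vinberg, "Subsemigroups of nilpotent Lie groups," *J. Lie Theory*, vol. 30, 2020.

[14] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[15] K. Beauchard and F. Marbach, "Quadratic obstructions to small-time local controllability for scalar-input systems," *J. Differential Equations*, vol. 264, 2018.

[16] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[17] F. Jean, *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning*, Springer, 2014.
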